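\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem*{rem}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\row}[1]{\langle #1\rangle}
\newcommand{\rd}[1]{\lfloor #1\rfloor}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title[Learning over Large Ordered Alphabets: A Short Proof]
{Learning Automata over Large Ordered Alphabets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mens and Maler showed that an automaton with $n$ states, each of which splits a
totally ordered alphabet into at most $m$ intervals, can be learned with $O(mn)$
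equivalence queries and $O(mn^2)$ membership queries from a teacher who returns
minimal counter-examples. We give a short, self-contained proof. Our learner
keeps one word per transition and a set of tests, and it assigns no access words
to states. With one change it also learns automata that split a partially
ordered alphabet into monotone blocks.
\end{abstract}

\maketitle

\section*{Introduction}

This paper gives a short proof of the main result of Mens and Maler
\cite{MM15,MM14}. Suppose that a language over a totally ordered alphabet is
recognized by an automaton with $n$ states, and that the transitions leaving
each state are labeled by at most $m$ intervals. If the teacher returns minimal
counter-examples, the language can be learned from at most $mn-1$ of them and
$O(mn^2)$ membership queries. Neither bound involves the size of the alphabet,
which may be infinite.

The learner has to find both the states and the intervals, and the intervals
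depend on the state. In \cite{MM15} the two tasks are coordinated by a symbolic
version of Angluin's observation table \cite{Ang87}. Its rows form a tree of
symbolic words, divided into states and boundary, and each has a set of concrete
words as evidence. The table is kept closed, reduced and evidence compatible.
A counter-example is treated in one of three ways, and the creation of a state
is justified by comparing the counter-example with a second word, which must be
known to precede it.

Later algorithms serve more general alphabets or less helpful teachers. Drews
and D'Antoni \cite{DD17} generalize a concrete \emph{evidence automaton}, read
from a table that is kept closed, consistent and evidence-closed. Their bound on
equivalence queries is quadratic in $n$. Irie, Waga and Suenaga \cite{IWS25}
extend this method to automata with output and sharpen its analysis, using a
further table condition and a global set of essential letters. Argyros and
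D'Antoni \cite{AD18} run a predicate learner for every pair of states. Ordered
alphabets are revisited in \cite{CDYS17}, and rational letters in \cite{HMRT25},
where the bound involves the representation size of the predicates. We keep the
teacher of \cite{MM15}, who was studied earlier over finite alphabets in
\cite{IJ91,BBS00}, and we do not claim to subsume these more general results.

Our simplification is to attach words to \emph{transitions} and none to states.
A stored word $xa$ records that the letter $a$ starts an interval at the target
state reached by $x$. This remains true whatever the learner believes about
states, so a stored word is never revised. When a state of the hypothesis
splits, each transition simply goes with its own word. No tree is needed,
inconsistencies cannot arise, and the hypothesis need not agree with the answers
received so far. The proof consists of two lemmas of a few lines each, and an
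injection from the stored words into the transitions of the target.

Most of the ingredients are known. Approximating the Nerode congruence
\cite{Ner58} by finitely many tests is the basis of \cite{Ang87}. The fact that
a minimal counter-example reveals the left end of an interval
(Lemma~\ref{lem:endpoint}) is the central observation of \cite{MM15}. Our
observation graph is a variant of the evidence automaton of \cite{DD17}, and
Lemma~\ref{lem:test} is the binary search of Rivest and Schapire \cite{RS93},
run along its edges. Howar and Steffen \cite{HS22} also let several words stand
for one state. What we add is a way of combining these ideas under which the
table needs almost no maintenance.

Sections~\ref{S:learning}--\ref{S:graphs} contain the definitions, and
Section~\ref{S:total} contains the algorithm and the whole proof.
Section~\ref{S:partial} is a supplement on partially ordered alphabets, a case
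that is only sketched in \cite{MM15}. Section~\ref{S:complexity} compares our
bounds with the ones given there.

\section{Learning from Queries}\label{S:learning}

Let $\Sigma$ be an ordered alphabet with a least letter $a_0$. The order is
total until Section~\ref{S:partial}. A \emph{learner} has to identify a language
$L\subseteq\Sigma^*$ by questioning a \emph{teacher}. A \emph{membership query}
asks whether a word is in $L$. An \emph{equivalence query} submits an automaton
$\Hy$. The teacher either confirms that $\Hy$ recognizes $L$ or returns a
\emph{counter-example}, a word on which $\Hy$ and $L$ disagree. As in
\cite{MM15}, the returned counter-example is \emph{minimal}: it is as short as
possible, and no counter-example of the same length is lexicographically
smaller.

\section{Symbolic Automata}\label{S:automata}

We describe a partition of $\Sigma$ into left-closed intervals by listing their
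left ends.

\begin{defi}[Symbolic Automaton]
A \emph{symbolic automaton} is a complete deterministic automaton over $\Sigma$
with finitely many states, in which every state $q$ has a finite set
$B_q\subseteq\Sigma$ of \emph{endpoints}, containing $a_0$, such that the
transition function satisfies
\[
  \delta(q,a)=\delta(q,\rd{a}_q),\qquad\text{where }
  \rd{a}_q=\max\{b\in B_q : b\le a\}.
\]
Its \emph{transitions} are the pairs $(q,b)$ with $b\in B_q$, one for each
interval.
\end{defi}

For the analysis we fix any symbolic automaton $\A$ that recognizes $L$. It has
$n$ states and $t$ transitions, and $q_x$ denotes the state it reaches on the
word $x$. The learner knows nothing about $\A$.

\section{Observation Graphs}\label{S:graphs}

Let $E\subseteq\Sigma^*$ be a finite set of \emph{tests} that contains the empty
word $\e$. The \emph{row} of a word $x\in\Sigma^*$ is
\[
  \row{x}=\{e\in E : xe\in L\},
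\]
and it can be found with $|E|$ membership queries. Two facts are immediate.
\begin{itemize}
\item[(R1)] The row $\row{x}$ is determined by $q_x$. In particular there are at
most $n$ different rows.
\item[(R2)] Words with different rows still have different rows after $E$ is
enlarged.
\end{itemize}

\begin{defi}[Observation Graph]
Let $X$ be a finite set of nonempty words. Let $W$ consist of $\e$ and of the
words $x$ and $xa$ for all $xa\in X$, where $a$ is the last letter. The
\emph{observation graph} of $(X,E)$ has the rows of the words in $W$ as its
vertices, and one edge
\[
  \row{x}\xrightarrow{\;a\;}\row{xa}\qquad\text{for each }xa\in X.
\]
It is \emph{deterministic} if no two words of $X$ give edges with the same
source and the same label. It is \emph{closed} if an edge labeled $a_0$ leaves
every vertex.
\end{defi}

A closed deterministic graph is already a symbolic automaton $\Hy$, the
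\emph{hypothesis}. Its states are the vertices, its initial state is $\row{\e}$,
and a state is accepting if it contains $\e$. The endpoints of a state $p$ are
the labels of the edges leaving $p$, and a letter $a$ follows the edge labeled
$\rd{a}_p$.

\begin{rem}
The theorem ``Automaton from Table'' of \cite[Section~3]{MM15} provides an
automaton that agrees with all the answers in the table. Such an automaton
exists for any finite sample: take the prefix tree of the sample, accept at its
positive words, send every missing $a_0$-edge to a rejecting sink, and round
letters down as above. We will not need our hypotheses to have this property.
\end{rem}

\section{Learning over Totally Ordered Alphabets}\label{S:total}

The learner closes the graph, submits the hypothesis and receives a minimal
counter-example $w$. It then follows $w$ through the graph for as long as no
letter has to be rounded. That is, it finds the longest prefix $u$ of $w$ that
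is the sequence of labels of a path from $\row{\e}$. Let $p$ be the last vertex
of this path. The learner queries the row of $u$ and compares it with $p$. If
they are equal it has found an endpoint, and otherwise it can find a test. Both
lemmas refer to this situation, in a closed deterministic graph.

\begin{lem}[New Endpoint]\label{lem:endpoint}
If $\row{u}=p$, then $w=ubv$ for a letter $b\in B_{q_u}$ that labels no edge
leaving $\row{u}$.
\end{lem}

\begin{proof}
The hypothesis reaches $p=\row{u}$ on $u$, so it accepts $u$ exactly when
$u\in L$. Hence $u\ne w$ and we can write $w=ubv$. By the choice of $u$, no edge
labeled $b$ leaves $p$, so $\rd{b}_p<b$. If $b\notin B_{q_u}$, then
$\rd{b}_{q_u}<b$ too. The larger of these two letters, $c$, lies in the same
interval as $b$ both at $p$ and at $q_u$. Then each of $\Hy$ and $\A$ treats
$ucv$ as it treats $w$, so $ucv$ is a smaller counter-example, a contradiction.
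\end{proof}

\begin{lem}[New Test]\label{lem:test}
If $\row{u}\ne p$, then at most $\lceil\log_2|u|\rceil$ membership queries yield
a word $z$ whose addition to $E$ increases the number of different rows.
\end{lem}

\begin{proof}
Write $u=b_1\cdots b_k$, where $k\ge1$ because $\row{u}\neq p$. Let
$y_i=x_ib_i\in X$ give the $i$th edge of the path, and put $y_0=\e$. Thus
$\row{y_{i-1}}=\row{x_i}$ and $\row{y_k}=p$. Choose a test $e$ on which
$\row{u}$ and $p$ differ, and let
\[
  w_i=y_i\,b_{i+1}\cdots b_k\,e\qquad(0\le i\le k).
\]
Exactly one of $w_0=ue$ and $w_k=y_ke$ is in $L$. Binary search therefore finds
an $i$ such that exactly one of $w_{i-1}$ and $w_i$ is in $L$. With
$z=b_i\cdots b_ke$, these two words are $y_{i-1}z$ and $x_iz$. So $z$ separates
$y_{i-1}$ from $x_i$, which had the same row, and by (R2) no rows merge.
\end{proof}

Algorithm~\ref{alg} is the complete learner. It obtains the rows it needs by
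membership queries and remembers all answers.

\begin{algorithm}[ht]
\caption{The learner}\label{alg}
\begin{algorithmic}[1]
\State $X\gets\emptyset$;\quad $E\gets\{\e\}$
\Loop
  \State \textbf{while} some $x\in W$ has no $a_0$-edge leaving $\row{x}$
         \textbf{do} add $xa_0$ to $X$\label{l:close}
  \State submit $\Hy$, and \textbf{return} it if it is correct
  \State find $u$ and $p$ from the counter-example, and query $\row{u}$
  \State \textbf{if} $\row{u}=p$ \textbf{then} add the word $ub$ of
         Lemma~\ref{lem:endpoint} to $X$\label{l:edge}
  \State \textbf{else} add the word $z$ of Lemma~\ref{lem:test} to
         $E$\label{l:test}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}[Learnability]\label{thm:main}
Let $L$ be recognized by a symbolic automaton with $n$ states and $t$
transitions. Algorithm~\ref{alg} stops after at most $t-1$ counter-examples and
$O(tn)$ membership queries. It returns an automaton for $L$ with at most $n$
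states and at most $t$ transitions.
\end{thm}

\begin{proof}
The following holds throughout the run:
\begin{equation}\label{inv}
  \text{the graph is deterministic, and $a\in B_{q_x}$ for every $xa\in X$.}
\end{equation}
Line~\ref{l:close} preserves this because it adds a missing edge and $a_0$ is an
endpoint of every state. Line~\ref{l:edge} preserves it by
Lemma~\ref{lem:endpoint}, and line~\ref{l:test} by (R2).

By \eqref{inv} and (R1), the map $xa\mapsto(q_x,a)$ is an injection from $X$
into the transitions of $\A$. The words added in line~\ref{l:close} end in
$a_0$. Those added in line~\ref{l:edge} do not, since the graph is closed at
that moment. Hence these lines add at most $n$ and $t-n$ words, respectively.
By Lemma~\ref{lem:test} and (R1), line~\ref{l:test} is executed at most $n-1$
times. So the algorithm stops after at most $(t-n)+(n-1)=t-1$ counter-examples,
and it stops only with a correct hypothesis. Every hypothesis has at most $n$
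states and $|X|\le t$ transitions.

It remains to count membership queries. Since $|W|\le 2t+1$ and $|E|\le n$, the
rows of all words in $W$ cost at most $(2t+1)n$ queries. This includes $\row{u}$
whenever line~\ref{l:edge} is executed, because $u$ then belongs to $W$. Each
execution of line~\ref{l:test} costs at most $n+\lceil\log_2|u|\rceil$ further
queries. Here $|u|<n^2$, because a shortest counter-example cannot visit a pair
of states of $\Hy$ and $\A$ twice. As $n\le t$, the total is $O(tn)$.
\end{proof}

The run does not depend on the choice of $\A$. Therefore the output is minimal:
no symbolic automaton for $L$ has fewer states or fewer transitions.

\begin{exa}
Let $\Sigma=[0,100)\subset\mathbb{R}$, and let $L$ consist of the words in which
some letter $\ge50$ is directly followed by a letter $\ge30$. Closing the
initial graph gives $X=\{0\}$ and the single vertex $\emptyset$. The teacher
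returns $50\cdot30$ twice, and the learner stores first $50$ and then
$50\cdot30$. The second word gives an edge labeled $30$ from $\emptyset$ to the
new vertex $\{\e\}$, and closing adds $50\cdot30\cdot0$.

This edge leaves the initial state, because $\e$ and $50$ still have the same
row. The next counter-example is therefore $30$. Now $u=30$ and
$\row{u}=\emptyset\ne\{\e\}=p$, and Lemma~\ref{lem:test} gives the test $30$.
The row of $50$ becomes $\{30\}$, and the edge moves to this vertex with no
change to $X$. Closing adds $50\cdot0$, and the hypothesis is correct. \qed
\end{exa}

\section{Learning over Partially Ordered Alphabets}\label{S:partial}

Now let $\Sigma=Y^d$ with the componentwise order, where $Y$ is totally ordered
and has a least element. Write $\up F=\{a : a\ge x\text{ for some }x\in F\}$.
Following \cite[Section~5]{MM15}, we assume that each state $q$ of $\A$ has
nonempty finite antichains $F_0=\{a_0\},F_1,\dots,F_r$ with two properties.
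Every point of $F_s$, for $s\ge1$, is strictly above some point of $F_{s-1}$,
and $\delta(q,\cdot)$ is constant on each \emph{block}
\[
  P_s=\up F_s\setminus\up F_{s+1}\qquad(0\le s\le r,\ F_{r+1}=\emptyset).
\]
(The sets used in \cite{MM15} become antichains when their non-minimal points
are discarded.) Note that $F_s\subseteq P_s$. We put $B_q=F_0\cup\dots\cup F_r$
and $t=\sum_q|B_q|$. The lexicographic order is now partial, and the teacher may
return any minimal counter-example.

Only the rounding has to change, since there may be no greatest label below a
letter. At each vertex we will rank the labels of the outgoing edges linearly,
extending the order of $\Sigma$. A letter $a$ then follows the edge of the
highest-ranked label that is $\le a$, which we denote by $\rd{a}$. Each label
follows its own edge, and the letters following one edge form a cone $\up\{c\}$
with finitely many cones removed.

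The rankings at all vertices are built together in stages $j=0,1,\dots$,
starting with all labels tied. The \emph{color} $\gamma_j(c)$ of a label $c$ is
the set of words of length at most $j$ that $\Hy$ accepts from the head of its
edge. The \emph{height} $h_j(c)$ is the largest $i$ for which the vertex has
labels $c_0<\dots<c_i=c$ with consecutive colors different. (Counting
alternations along chains is borrowed from the monotone decomposition of Boolean
functions; see \cite{TSM00,Bsh25}.) Stage $j$ breaks ties in favor of greater
height, and then by color, in any order of the colors.

This is not circular. The colors $\gamma_0$ depend only on acceptance. Labels
still tied after stage $j$ have the same color $\gamma_j$, so the colors
$\gamma_{j+1}$ do not depend on how these ties are broken later. If $c<c'$, then
$h_j(c)\le h_j(c')$, with strict inequality when the colors differ. Thus $c$ is
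never ranked above $c'$, and the ties that survive all stages can be broken so
as to extend the order of $\Sigma$.

Only the stages $j<N$ have to be run, where $N$ is the number of vertices.
Indeed, inequivalent states of a deterministic $N$-state automaton are separated
by a word shorter than $N$ \cite{Moo56}. So later stages see the same color
classes and heights as stage $N-1$, and break no ties. Colors can be compared on
the finite grid spanned by the coordinates of the labels.

\begin{lem}[New Endpoint, Partial Orders]\label{lem:partial}
Lemma~\ref{lem:endpoint} holds for this hypothesis.
\end{lem}

\begin{proof}
As before, $w=ubv$ where $b$ is not a label at $p$. Suppose that
$b\notin B_{q_u}$. In this proof the blocks are those of $q_u$, and ``label''
means a label at $p$ that is $\le b$, and hence $<b$.

For $j\le|v|$ let $\tau_j(a)=\{z : |z|\le j,\ uaz\in L\}$. This set is constant
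on each block. For $a\in P_s$, let the \emph{level} $\lambda_j(a)$ be the number
of times $\tau_j$ changes along $P_0,\dots,P_s$. The level is monotone in $a$.
Letters of equal level have equal $\tau_j$, and letters of consecutive levels
have different $\tau_j$. By the minimality of $w$, no word $uaz$ with $a<b$ and
$|z|\le|v|$ is a counter-example, so
\begin{equation}\label{eq:min}
  \gamma_j(\rd{a})=\tau_j(a)\qquad\text{for all }a<b.
\end{equation}
In particular every label $c$ has $\gamma_j(c)=\tau_j(c)$, and therefore
$h_j(c)\le\lambda_j(c)$. We prove by induction on $j\le|v|$ that
\begin{itemize}
\item[(a)] for each letter $a\le b$ there is a label $c\le a$ with
  $h_j(c)=\lambda_j(c)=\lambda_j(a)$;
\item[(b)] after stage $j$ the labels are ranked by $\lambda_j$, with equal
  levels tied.
\end{itemize}
First observe that before stage $j$,
\begin{equation}\label{eq:before}
  \text{a label $c$ is not ranked above a label $c'$ if }
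  \lambda_j(c)\le\lambda_j(c').
\end{equation}
For $j=0$ all labels are tied. For $j>0$ every change of $\tau_{j-1}$ is a
change of $\tau_j$, so $\lambda_{j-1}(c)\le\lambda_{j-1}(c')$, and (b) for $j-1$
applies.

We prove (a) by induction on $i=\lambda_j(a)$. For $i=0$ take $c=a_0$. For $i>0$
let $P_s$ be the first block of level $i$, and choose $x\in F_s$ and
$x'\in F_{s-1}$ with $x'<x\le a$. Then $x<b$, because $b\notin B_{q_u}$. As $x'$
has level $i-1$, some label $c'\le x'$ has height and level $i-1$. The label
$\rd{x}$ cannot have level less than $i-1$, since by \eqref{eq:before} and its
smaller height it would be outranked by $c'\le x$. It cannot have level $i-1$,
since $\tau_j(\rd{x})=\gamma_j(\rd{x})=\tau_j(x)$ by \eqref{eq:min}. So $\rd{x}$
lies in $\up F_s$, where $x$ is minimal, and $\rd{x}=x$. Thus $x$ is a label
above $c'$ with a different color. Its height is therefore $i$, which proves (a).

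Heights are monotone, so (a) gives $h_j=\lambda_j$ on all labels. Labels of
equal level also have equal color. Together with \eqref{eq:before} this
gives (b).

Finally take $j=|v|$. By (a), some label has the level of $b$, and by (b) so
does $\rd{b}$. Hence $\gamma_j(\rd{b})=\tau_j(\rd{b})=\tau_j(b)$. This says that
$\Hy$ classifies $ubv$ correctly, a contradiction.
\end{proof}

\begin{cor}\label{cor:partial}
With this rounding, Algorithm~\ref{alg} learns $L$ from at most $t-1$
counter-examples and $O(tn)$ membership queries.
\end{cor}

\begin{proof}
The proofs of Lemma~\ref{lem:test} and Theorem~\ref{thm:main} use the order of
$\Sigma$ only through Lemma~\ref{lem:endpoint}.
\end{proof}

\section{On the Bounds}\label{S:complexity}

Over a totally ordered alphabet with at most $m$ intervals per state we have
$t\le mn$. Theorem~\ref{thm:main} then gives at most $(n-1)+n(m-1)$
counter-examples and $O(mn^2)$ membership queries, which are the bounds of
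\cite[Section~6]{MM15}. The stored words are short as well.
Line~\ref{l:edge} adds words shorter than $n^2$, and line~\ref{l:close} appends
a letter at most $n$ times. Each new test extends an earlier one by fewer than
$n^2$ letters. So the running time is polynomial in $t$ when operations on
letters have unit cost.

Over a partially ordered alphabet with at most $m$ blocks per state and
$|F_s|\le l$ we have $t\le n+n(m-1)l$. Corollary~\ref{cor:partial} gives at most
$(n-1)+n(m-1)l$ counter-examples and $O(lmn^2)$ membership queries. This matches
the itemized count in \cite[Section~6]{MM15}, which allows $l-1$ extra
counter-examples per refinement and $n(m-1)(l-1)$ extra sample words for each of
the $n$ states. The last sentence of that section announces a smaller total for
the sketched extension, amounting to $O(mn^2+lmn)$. We do not see how it follows
from that count, and we do not prove it here.

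\section{Conclusion}

Over a totally ordered alphabet, the theorem of Mens and Maler rests on one
comparison, between the row of a prefix of the counter-example and the vertex to
which that prefix leads. One outcome yields a transition of the target and the
other separates two of its states. The proof also shows how little of the
teacher's minimality is used in this case. Lemma~\ref{lem:endpoint} needs only
that lowering a single letter of the counter-example never produces another
counter-example. For a teacher with this property whose counter-examples have
length at most $\ell$, the same proof gives at most $t-1$ counter-examples and
$O(tn+n\log\ell)$ membership queries.

\end{document}
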